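# Graph-Dependent Sample Complexity of Reinforcement Learning in Networked Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning in a network of $N$ agents, where each agent's next state depends on its own action and on the states of its neighbors. The goal is to compete with the best of all policies, with no mixing or weak-interaction assumption. We show that a plug-in algorithm, which samples well-separated neighborhoods in parallel, is minimax optimal on every bounded-degree graph, up to logarithmic factors that do not involve $N$. For discount factor $\gamma$, maximum degree $\Delta\ge3$, and local state and action spaces of sufficiently large constant size, the worst-case sample complexity of accuracy $\varepsilon$ is
$$\tilde\Theta\left(\min\left\{\varepsilon^{-2/\theta},\;N^{1-\theta}\varepsilon^{-2}\right\}\right),\qquad \theta=\min\left\{1,\frac{\log(1/\gamma)}{\log(\Delta-1)}\right\}.$$
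Thus the number of samples never needs to grow with the network, but the rate $\tilde{\mathcal O}(\varepsilon^{-2})$ holds uniformly over networks if and only if $\gamma(\Delta-1)\le1$. Expanders attain the worst case, while graphs with slow growth or small separators admit faster rates. We also determine the worst-case regret when no simulator is available.

## 1 Introduction

Wireless networks, road networks and epidemics consist of many agents that interact with a few neighbors. The networked Markov decision process (MDP) of Qu et al. (2022) is a standard model for such systems. Each agent has its own state and action, its transitions depend on the states in its neighborhood, and the reward is averaged over the agents.

Treating this system as a tabular MDP requires a number of samples exponential in $N$. Treating it as a factored MDP gives bounds polynomial in $N$. Methods that scale with neighborhoods instead either reach a stationary point among localized policies (Qu et al., 2022), or approach a regularized optimum under a condition on the strength of the interactions (Zhang et al., 2023). This leaves a basic question open: *how many samples does a near-optimal policy require, and how does the answer depend on the network?*

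For bandits with interference, where there are no states, Jamshidi et al. (2025) obtained guarantees that depend on $N$ at most logarithmically. They count observations of local configurations instead of joint actions. They explore these configurations simultaneously on the color classes of the squared graph, and they prove lower bounds by planting many local bandit problems in one network. We carry this approach over to networked MDPs. The new difficulty is that errors travel: a mistake at one agent can reach about $(\Delta-1)^t$ agents in $t$ steps, and an optimal policy can coordinate agents at any distance.

**Contributions.** We prove the following.

- We give a plug-in algorithm whose error is controlled by a single graph quantity, the *sensitivity*. We bound the sensitivity by the growth of balls and by the size of separators.
- We show that the sensitivity also bounds the error of every learner from below. The algorithm is therefore near-optimal on each individual graph.
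- We construct a hard supply-and-demand problem on expanders. It determines the worst-case sample complexity for all $N$ and $\varepsilon$, with a transition at $\gamma(\Delta-1)=1$.
- Without a simulator, we show that the worst-case regret over $T$ episodes is $\sqrt T\min\{T,N\}^{(1-\theta)/2}$, up to logarithmic factors.

**Paper Outline.** Section 2 defines the model. Sections 3 and 4 contain the upper and lower bounds, and Section 5 treats online learning. Proofs are in Appendix A.

### 1.1 Related Work

Qu et al. (2022) showed that the $Q$-functions of localized policies decay exponentially with distance, and used this to find approximate stationary points. Zhang et al. (2023) compete with the best centralized policy for an entropy-regularized objective. Their sample complexity is polynomial in the number of configurations of a neighborhood of radius $\mathrm{poly}(1/\varepsilon)$. Recent work refines the locality conditions (Chakraborty et al., 2026) and treats continuous spaces (Wang et al., 2026) and long-run average rewards (Zhang et al., 2026). These papers seek decentralized algorithms. We allow centralized computation and ask for the statistical limit, so our lower bounds apply to any algorithm that competes with the unrestricted optimum.

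Networked MDPs are special factored MDPs. Regret bounds for the latter grow with the number of factors (Osband and Van Roy, 2014; Tian et al., 2020; Chen et al., 2021), and this is unavoidable over all factorizations (Rosenberg and Mansour, 2021). Tian et al. give lower bounds for several types of structure, and Talebi et al. (2021) ask for lower bounds that hold for a generic structure. Theorem 4.1 gives a near-tight one for every graph in the discounted networked setting. Lu et al. (2024) also use graph coloring to sample several factors at once.

Three further ideas come from elsewhere. Hölder exponents of the form $\log(1/\gamma)/\log(\text{expansion rate})$ are known for value functions of Lipschitz and mean-field systems (Motte and Pham, 2022; Maran et al., 2023; Harder and Peitz, 2024). Describing a minimax rate by a Hellinger modulus of continuity goes back to Donoho and Liu (1991). Our hard instance certifies a global property by local checks, in the spirit of error-sensitive proof-labeling schemes (Feuilloley and Fraigniaud, 2017).

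## 2 Problem Setup

Let $\mathcal G$ be a graph on $[N]$ with maximum degree at most $\Delta$, where $\Delta\ge3$. We write $N(i)$ for the closed neighborhood of $i$, and $B(U,t)$ for the set of nodes within distance $t$ of a set $U$. Each agent has $k\ge2$ states and $k$ actions. An *instance* $M$ on $\mathcal G$ has transitions and rewards
$$P(s'\mid s,a)=\prod_{i\in[N]}P_i(s_i'\mid s_{N(i)},a_i),\qquad r(s,a)=\frac1N\sum_{i\in[N]}r_i(s_i,a_i),$$
with $r_i\in[0,1]$. We call $z=(s_{N(i)},a_i)$ a *local configuration* of agent $i$.

The process begins in a start state $\circ$, which has reward zero and is never revisited. There, each agent chooses an action $a_i$ and independently draws its first state from an *opening law* $P_i(\cdot\mid\circ,a_i)$. A fixed initial state is a special case. Counting the pairs $(\circ,a_i)$, each agent has at most $L=k^{\Delta+2}+k$ local configurations.

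A policy may be randomized and may depend on the entire history. Its value is $V_M^\pi(s)=\mathbb E\sum_{t\ge0}\gamma^tr(s_t,a_t)$ with $s_0=s$ and $\gamma\in(0,1)$. The optimal value is $V_M^*$.

The learner knows $\mathcal G$, $\gamma$ and the rewards, but not the transitions. It makes $n\ge2$ adaptive queries to a simulator. A query $(s,a)$ returns one draw from $P(\cdot\mid s,a)$. The learner then outputs a policy $\hat\pi$.

**Definition 2.1 (Minimax Error).**
$$\mathcal E_n(\mathcal G)=\inf_{\text{learner}}\ \sup_{M\text{ on }\mathcal G}\ \mathbb E\big[V_M^*(\circ)-V_M^{\hat\pi}(\circ)\big].$$

Throughout, $b=\Delta-1$ and $\theta=\min\{1,\log(1/\gamma)/\log b\}$. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $(\gamma,\Delta,k)$. Tildes also hide powers of $\log n$ or $\log(1/\varepsilon)$. Neither hides any dependence on $N$.

## 3 Upper Bound

We first introduce the two graph quantities used in our bounds. The Hellinger distance $h$ is defined by $h^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$.

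**Definition 3.1 (Sensitivity).** The sensitivity of $\mathcal G$ at scale $\eta$ is
$$\omega_{\mathcal G}(\eta)=\sup\big|\mathbb E_\mu V_M^*-\mathbb E_\nu V_M^*\big|.$$
The supremum is over all instances $M$ on $\mathcal G$ and all product laws $\mu,\nu$ on $[k]^N$ such that $h(\mu_i,\nu_i)\le\eta$ for every $i$.

**Definition 3.2 (Discounted Volume).** For $U\subseteq[N]$, let
$$\operatorname{vol}(U)=\frac1N\sum_{t\ge0}\gamma^t|B(U,t)|.$$
With $v_t=\max_i|B(\{i\},t)|$, define
$$\varphi_{\mathcal G}(p)=\sum_{t\ge0}\gamma^t\min\{1,pv_t\},\qquad \psi_{\mathcal G}(p)=\min_{|U|\ge pN}\operatorname{vol}(U).$$

A set of $pN$ nodes has volume between $\psi_{\mathcal G}(p)$ and $\varphi_{\mathcal G}(p)$. Since $v_t\le3b^t$, every graph satisfies $\varphi_{\mathcal G}\le\varphi$, where
$$\varphi(p)=\sum_{t\ge0}\gamma^t\min\{1,3pb^t\}.$$

**Sampling.** We use the initialization scheme of Jamshidi et al. (2025). Greedily color the nodes with $\chi\le\Delta^2+1$ colors so that nodes of the same color are at distance at least three. In their terminology, the color classes are *doubly-independent sets*. The closed neighborhoods within a class are disjoint, so $L$ queries suffice to show every agent in the class each of its local configurations.

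**Planning.** We assume an oracle that returns a stationary optimal policy of a given instance. Our results concern samples and make no claim about running time.

> **Algorithm 1: Colored Plug-In**
>
> 1. Set $\ell=\lfloor n/(\chi L)\rfloor$. If $\ell=0$, return any policy.
> 2. Repeat the queries of each color class $\ell$ times.
> 3. For each agent $i$ and configuration $z$, let $\hat P_i(\cdot\mid z)$ be the empirical law of its $\ell$ samples.
> 4. Return an optimal policy of the instance with transitions $\prod_i\hat P_i$.

**Theorem 3.3 (Sensitivity Upper Bound).** *On every instance on $\mathcal G$, Algorithm 1 satisfies*
$$\mathbb E\max_s\big[V_M^*(s)-V_M^{\hat\pi}(s)\big]\lesssim\sqrt{\log n}\;\omega_{\mathcal G}(n^{-1/2}).$$

The next two lemmas bound the sensitivity. In both, $M$ is any instance on $\mathcal G$, and $\mu,\nu$ are product laws that satisfy only the averaged condition
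$$\frac1N\sum_ih^2(\mu_i,\nu_i)\le\eta^2.\tag{1}$$

**Lemma 3.4 (Growth Bound).** *Under (1),*
$$|\mathbb E_\mu V_M^*-\mathbb E_\nu V_M^*|\le5\min\left\{\varphi_{\mathcal G}(\eta),\ \eta\sqrt N\,\varphi_{\mathcal G}(N^{-1/2})\right\}.$$

Lemma A.1 shows that $\varphi(p)\lesssim p^\theta\log(2/p)$. This gives a bound in terms of the degree alone.

**Corollary 3.5.** *Every graph satisfies*
$$\mathcal E_n(\mathcal G)\in\tilde{\mathcal O}\left(n^{-1/2}\min\{n,N\}^{(1-\theta)/2}\right).$$

For comparison, the factored regret bound of Chen et al. (2021) corresponds to $N\varepsilon^{-2}$ samples, up to logarithms. Corollary 3.5 saves a factor $N^\theta$, and it stops growing with $N$ once $N\ge\varepsilon^{-2/\theta}$.

Small separators give a further gain. For $A\ge1$ and $0\le\alpha<1$, call $\mathcal G$ *$(A,\alpha)$-separable* if every nonempty $W\subseteq[N]$ contains a set $S$ with $1\le|S|\le A|W|^\alpha$ such that each component of $\mathcal G[W\setminus S]$ has at most $|W|/2$ nodes.

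**Lemma 3.6 (Separator Bound).** *If $\mathcal G$ is $(A,\alpha)$-separable, then under (1),*
$$|\mathbb E_\mu V_M^*-\mathbb E_\nu V_M^*|\le2\sum_{j=0}^{\lfloor\log_2N\rfloor}\varphi\big(A2^{-j(1-\alpha)}\big)\min\big\{1,2^{(j+1)/2}\eta\big\}.$$
*For fixed $A$ and $\alpha$, it follows that $\mathcal E_n(\mathcal G)\in\tilde{\mathcal O}\big(n^{-\min\{1/2,\,\theta(1-\alpha)\}}\big)$.*

## 4 Lower Bounds

We prove two lower bounds. The first holds on every graph and matches Theorem 3.3. The second shows that expansion makes the sensitivity large.

**Theorem 4.1 (Sensitivity Lower Bound).** *For every graph $\mathcal G$,*
$$\mathcal E_n(\mathcal G)\gtrsim\frac{\omega_{\mathcal G}(n^{-1/2})}{\log^2n}.$$

Hence, on each graph, the worst-case error of Algorithm 1 is within a factor $\mathcal O(\log^{5/2}n)$ of the best possible. The proof plants independent two-armed bandits in the opening laws.

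For the second bound, recall that a graph on $[N]$ has *edge expansion* at least $1/c$ if at least $\min\{|W|,N-|W|\}/c$ edges leave each set $W$.

**Theorem 4.2 (Expander Lower Bound).** *Let $c,d$ be positive integers with $k\ge2(c+1)^d+4$. Suppose $\mathcal G$ has a spanning subgraph with maximum degree at most $d$ and edge expansion at least $1/c$. Then, for $\eta\in(0,1]$ and $p=\max\{\eta,N^{-1/2}\}$,*
$$\omega_{\mathcal G}(\eta)\gtrsim\frac{\eta}{p\sqrt{\log(2/p)}}\;\psi_{\mathcal G}\left(\frac p{cd+1}\right).$$

In the hard instance, each agent has one unit of supply or one unit of demand. The controller chooses a flow. An agent whose demand is not met fails, and failures spread along the edges. On an expander, all demands can be met exactly when the total supply is sufficient.

A bias of size $\eta$ therefore separates a network with no failures from one with about $\eta N$ failures. These cover a constant fraction of the network after about $\log_b(1/\eta)$ steps, at a discounted cost of about $\eta^\theta$.

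### 4.1 Graphs with Tight Bounds

To turn Theorem 4.2 into a rate, failures must spread at nearly full speed wherever the controller places them. Random graphs have this property.

**Lemma 4.3.** *For every sufficiently large even $N$, there is a graph $\mathcal G_N$ with maximum degree at most $\Delta$ that satisfies the graph hypothesis of Theorem 4.2 with $(c,d)=(60,3)$, and for which*
$$\psi_{\mathcal G_N}(p)\gtrsim\frac{p^\theta}{\log^C(2/p)}\qquad\text{for all }p\in(0,1].$$
*Here $C$ depends only on $\Delta$.*

Let $k_0=2\cdot61^3+4$. We have not tried to optimize this constant.

**Corollary 4.4 (Worst-Case Sample Complexity).** *Let $k\ge k_0$. For all $N$ and $n$,*
$$\max_{\mathcal G}\mathcal E_n(\mathcal G)\in\tilde\Theta\left(n^{-1/2}\min\{n,N\}^{(1-\theta)/2}\right),$$
*where the maximum is over graphs on $N$ nodes with maximum degree at most $\Delta$. Equivalently, for $\varepsilon$ below a constant, the number of queries necessary and sufficient for expected error $\varepsilon$ is*
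$$\tilde\Theta\big(\min\{\varepsilon^{-2/\theta},\,N^{1-\theta}\varepsilon^{-2}\}\big).$$

At the other extreme, two families of graphs keep the classical rate.

**Corollary 4.5.** *For every $k\ge2$, we have $\mathcal E_n(\mathcal G)\in\tilde\Theta(n^{-1/2})$ on each of the following families:*

- *graphs with $\sum_t\gamma^tv_t$ bounded by a constant, which include grids of fixed dimension for every $\gamma$;*
- *graphs of bounded treewidth, provided $\gamma^2(\Delta-1)\le1$.*

For example, take $\Delta=5$, $\gamma=1/2$ and $k\ge k_0$. Trees then need $\tilde\Theta(\varepsilon^{-2})$ queries, whereas $\mathcal G_N$ needs $\tilde\Theta(\min\{\varepsilon^{-4},\sqrt N\varepsilon^{-2}\})$. The largest balls in a complete tree grow as fast as the degree permits, so the maximal growth rate alone does not determine the sample complexity.

## 5 Learning Without a Simulator

Suppose the learner can only run $T\ge2$ episodes. In episode $e$, it chooses a policy $\pi_e$ and observes $H=\lceil\log T/(1-\gamma)\rceil$ transitions starting from $\circ$. Its regret is
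$$Reg_T=\mathbb E\sum_{e\in[T]}\big[V_M^*(\circ)-V_M^{\pi_e}(\circ)\big].$$

We combine optimism over models (Jaksch et al., 2010; Osband and Van Roy, 2014) with local counts. Let $n_i(z)$ be the number of past visits of agent $i$ to configuration $z$, and let $\hat P_i(\cdot\mid z)$ be the empirical law. An instance with the known rewards and transitions $P'$ is *plausible* if, for all visited $(i,z)$,
$$n_i(z)\,h^2\big(\hat P_i(\cdot\mid z),P_i'(\cdot\mid z)\big)\le\beta_T:=k\log(TH+1)+\log(NLT^2H).$$
Before each episode, the learner selects a plausible instance with the largest optimal value at $\circ$ and follows its stationary optimal policy.

**Theorem 5.1 (Regret Bounds).** *Let $\bar\omega(\eta)$ be the right-hand side of Lemma 3.4, or of Lemma 3.6 when it applies. The optimistic learner satisfies*
$$Reg_T\lesssim T\,\bar\omega(T^{-1/2})\log(NT).$$
*Conversely, every learner has worst-case regret at least $T\,\mathcal E_{TH}(\mathcal G)$ on $\mathcal G$.*

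Combining this theorem with Corollary 4.4 gives the worst-case rate.

**Corollary 5.2.** *For $k\ge k_0$, the minimax regret over graphs on $N$ nodes with maximum degree at most $\Delta$ is $\sqrt T\min\{T,N\}^{(1-\theta)/2}$, up to powers of $\log(NT)$.*

## 6 Conclusion

We determined, up to logarithms, how many samples are needed to control a networked MDP near-optimally. Sampling doubly-independent sets in parallel is near-optimal on every bounded-degree graph. In the worst case, the rate is slower than $n^{-1/2}$ by a power of $n$ exactly when influence spreads faster than rewards are discounted.

Our bounds treat $\gamma$, $\Delta$ and $k$ as constants. The best prefactors, the worst-case exponent for $k<k_0$, and an explicit formula for the sensitivity of a general graph remain open.

## A Omitted Proofs

We use the standard inequalities
$$\mathrm{TV}(p,q)\le h(p,q),\qquad h^2(p,q)\le\sum_y\frac{(p(y)-q(y))^2}{p(y)},\qquad h^2\Big(\bigotimes_i\mu_i,\bigotimes_i\nu_i\Big)\le\sum_ih^2(\mu_i,\nu_i).$$
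If $\hat p$ is the empirical law of $\ell$ independent draws from a law $p$ on $[k]$, then $h^2\le D_{KL}$ and the method of types (Cover and Thomas, 2006) give
$$\mathbb P\big(\ell\,h^2(\hat p,p)>\beta\big)\le(\ell+1)^ke^{-\beta}.\tag{2}$$
Finally, suppose $M$ and $M'$ have the same rewards and $\pi$ is a stationary optimal policy of $M'$. Unrolling the Bellman equations gives
$$V_{M'}^*(s)-V_M^\pi(s)=\sum_{t\ge0}\gamma^{t+1}\,\mathbb E_M^\pi\big[(P'-P)V_{M'}^*(s_t,a_t)\big],\tag{3}$$
where $PV(s,a)$ is the mean of $V$ under $P(\cdot\mid s,a)$.

### A.1 Proofs of Section 3

The functions $\varphi_{\mathcal G}$ and $\varphi$ are concave and nondecreasing, and they vanish at zero.

**Lemma A.1.** *The following hold.*

1. *For $p\in(0,1]$, $\varphi(p)\lesssim p^\theta\log(2/p)\lesssim p^{\theta/2}$.*
2. *For $\lambda\ge1$, $\omega_{\mathcal G}(\lambda\eta)\le3\lambda\,\omega_{\mathcal G}(\eta)$.*
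3. *For $\eta\le1$, $\omega_{\mathcal G}(\eta)\ge\eta/2$.*

*Proof.* (1) We have $\gamma\le b^{-\theta}$ and $\min\{1,x\}\le x^\theta$, so every term of $\varphi(p)$ is at most $3p^\theta$. The terms with $t>\log_b(1/p)$ sum to at most $p^\theta/(1-\gamma)$.

(2) The great-circle arc from $\sqrt{\mu_i}$ to $\sqrt{\nu_i}$ consists of nonnegative unit vectors and has length at most $\frac\pi2h(\mu_i,\nu_i)$. Divide each arc into $\lceil\pi\lambda/2\rceil\le3\lambda$ equal parts and apply the triangle inequality.

(3) Take an instance in which states never change and $r_i=\mathbf 1\{s_i=1\}$. Let $\mu_i$ and $\nu_i$ be supported on $\{1,2\}$, with mass $1/2$ and $(1+\eta)/2$ on state $1$. Then $h(\mu_i,\nu_i)\le\eta$, and the expected values differ by at least $\eta/2$. ∎

**Lemma A.2.** *Let $M,M'$ be instances on $\mathcal G$, and let $s,s'\in[k]^N$. Suppose every agent outside $U$ has the same kernel and reward in $M$ and $M'$, and the same state in $s$ and $s'$. Then*
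$$|V_M^*(s)-V_{M'}^*(s')|\le\operatorname{vol}(U).$$

*Proof.* We show by induction on $j$, for all such $U,s,s'$, that the optimal $j$-step values differ by at most $\frac1N\sum_{t<j}\gamma^t|B(U,t)|$. This is trivial for $j=0$.

For the inductive step, play the same joint action in both instances. The rewards differ by at most $|U|/N$. Each agent outside $B(U,1)$ has the same next-state law in both, so the next states can be coupled to agree outside $B(U,1)$. Apply the induction hypothesis to $B(U,1)$, using $B(B(U,1),t)=B(U,t+1)$. This proves the bound for each action, and hence for the maximum over actions. Finally, let $j\to\infty$. ∎

Let $D(s,s')$ denote the Hamming distance. Taking $M=M'$ in Lemma A.2 gives
$$|V_M^*(s)-V_M^*(s')|\le\varphi_{\mathcal G}\big(D(s,s')/N\big).\tag{4}$$
For product laws, coupling each coordinate optimally and applying Jensen's inequality then gives
$$|\mathbb E_\mu V_M^*-\mathbb E_\nu V_M^*|\le\varphi_{\mathcal G}\Big(\frac1N\sum_i\mathrm{TV}(\mu_i,\nu_i)\Big).\tag{5}$$

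**Proof of Theorem 3.3.** If $\ell=0$, then $n$ is bounded by a constant and the claim follows from Lemma A.1(3). Otherwise $\ell\gtrsim n$. Put $\zeta=n^{-2/\theta}$ and $\beta=k\log(n+1)+\log(1/\zeta)$.

Call agent $i$ *bad* if $h^2(\hat P_i(\cdot\mid z),P_i(\cdot\mid z))>\beta/\ell$ for some $z$. By (2), the fraction $\rho$ of bad agents satisfies $\mathbb E\rho\le L\zeta$.

Let $\hat M$ be the empirical instance, and let $V\in\{V_M^*,V_{\hat M}^*\}$. For any $(s,a)$, pass from $P(\cdot\mid s,a)$ to $\hat P(\cdot\mid s,a)$ by changing the marginals of the bad agents last. Definition 3.1 and (5) give
$$|(\hat P-P)V(s,a)|\le\xi:=\omega_{\mathcal G}\big(\sqrt{\beta/\ell}\big)+\varphi(\rho).$$

Let $\pi^*$ be a stationary optimal policy of $M$. Applying (3) in both directions, at every state,
$$V_{\hat M}^*-V_M^{\hat\pi}\le\frac\xi{1-\gamma},\qquad V_M^*-V_{\hat M}^*\le V_M^*-V_{\hat M}^{\pi^*}\le\frac\xi{1-\gamma}.$$
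The error is therefore at most $2\xi/(1-\gamma)$. By Jensen's inequality and Lemma A.1,
$$\mathbb E\xi\lesssim\sqrt{\log n}\;\omega_{\mathcal G}(n^{-1/2})+\frac1n.$$
The last term is absorbed by Lemma A.1(3). ∎

**Proof of Lemma 3.4.** Write $V=V_M^*$, $\sigma=\varphi_{\mathcal G}(N^{-1/2})$ and $\xi=|\mathbb E_\mu V-\mathbb E_\nu V|$. By (1), (5) and Cauchy–Schwarz, $\xi\le\varphi_{\mathcal G}(\eta)$. If $\eta\ge N^{-1/2}$, concavity shows that this is the smaller of the two terms, and we are done. Assume $\eta<N^{-1/2}$, so that $\xi\le\sigma$.

We first bound the variance of $V$ under an arbitrary product law. Let $m$ be a median of $V$, and let $f(s)$ be the Hamming distance from $s$ to $\{V\le m\}$. Changing one coordinate changes $f$ by at most one, so $\operatorname{Var}f\le N/4$ by the Efron–Stein inequality (Boucheron et al., 2013). Since $f=0$ with probability at least $1/2$, we have $(\mathbb Ef)^2\le2\operatorname{Var}f$. Hence $\mathbb Ef^2\le N$.

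By (4) and concavity,
$$(V-m)_+\le\varphi_{\mathcal G}(f/N)\le\sigma\max\{1,f/\sqrt N\}.$$
Thus $\mathbb E(V-m)_+^2\le2\sigma^2$. The same holds for $(m-V)_+$, so $\operatorname{Var}V\le4\sigma^2$.

Now let $\bar V=V-\mathbb E_\mu V$. Factor $\mu-\nu=(\sqrt\mu-\sqrt\nu)(\sqrt\mu+\sqrt\nu)$ and apply Cauchy–Schwarz:
$$\xi\le h(\mu,\nu)\big(\|\bar V\|_{L^2(\mu)}+\|\bar V\|_{L^2(\nu)}\big)\le\eta\sqrt N\,(2\sigma+2\sigma+\xi)\le5\eta\sqrt N\sigma.\qquad∎$$

**Proof of Lemma 3.6.** For $W\subseteq[N]$, freeze all agents outside $W$ in state $1$. This defines an instance on $\mathcal G[W]$. Let $V_W(s_W)$ be its optimal value for the unnormalized reward $\sum_{i\in W}r_i$. In particular, $V_{[N]}=NV_M^*$.

Let $S$ be the separator of $W$, and let $W_1,W_2,\dots$ be the remaining components. If the agents of $S$ are also frozen in state $1$ and given zero reward, the components become independent MDPs. The optimal value is then $\sum_lV_{W_l}$. Lemma A.2, applied on $\mathcal G[W]$ with $U=S$, shows that $R_W=V_W-\sum_lV_{W_l}$ satisfies
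$$\|R_W\|_\infty\le|W|\,\varphi\big(A|W|^{\alpha-1}\big).$$

Recursing on the components gives $NV_M^*=\sum_WR_W$, summed over all sets in the recursion. The function $R_W$ depends only on $s_W$. With $h_W^2=\sum_{i\in W}h^2(\mu_i,\nu_i)$, we therefore have
$$|\mathbb E_\mu R_W-\mathbb E_\nu R_W|\le2\|R_W\|_\infty\min\{1,h_W\}.$$

Sizes at least halve along the recursion, so the sets with $2^j\le|W|<2^{j+1}$ are disjoint. Summing over them and using Cauchy–Schwarz,
$$\sum_W\frac{|W|}N\min\{1,h_W\}\le\min\big\{1,2^{(j+1)/2}\eta\big\}.$$
Summing over $j$ proves the inequality.

For the rate, Lemma A.1(1) bounds the $j$-th term by a constant times $(j+1)2^{-j\theta(1-\alpha)}\min\{1,2^{j/2}\eta\}$. Splitting the sum at $2^j=\eta^{-2}$ gives $\mathcal O\big(\eta^{\min\{1,2\theta(1-\alpha)\}}\log^2(2/\eta)\big)$. Now apply Theorem 3.3. ∎

### A.2 Proofs of Section 4

**Proof of Theorem 4.1.** Fix an instance $M$ and product laws $\mu,\nu$ with $h^2(\mu_i,\nu_i)\le1/n$ for all $i$. Let $V$ be the restriction of $V_M^*$ to $[k]^N$, and assume without loss of generality that $\mathbb E_\nu V\ge\mathbb E_\mu V$.

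Write $\mu_i^u=(1-u)\mu_i+u\nu_i$. For $\lambda\in[0,1]^N$, let $g(\lambda)$ be the mean of $V$ under $\bigotimes_i\mu_i^{\lambda_i}$. The function $g$ is affine in each coordinate, and (5) gives
$$|g(\lambda)-g(\lambda')|\le\varphi\big(\|\lambda-\lambda'\|_1/N\big).\tag{6}$$
Set
$$g^*(u)=\max_{\lambda\in[0,u]^N}g(\lambda),\qquad\zeta=n^{-2/\theta}\le\frac14,\qquad\delta=\frac1{48\log(1/\zeta)}\le\frac12.$$
We claim that, for every $u\in(0,1)$ and $\tau=\delta\min\{u,1-u\}$,
$$g^*(u)-g^*(u-\tau/4)\le\mathcal E_n(\mathcal G)/\gamma+\varphi(2\zeta).\tag{7}$$

*The planted instance.* Since $g$ is affine in each coordinate, $g^*(u)=g(u\mathbf 1_I)$ for some $I\subseteq[N]$. We change only the opening laws of $M$.

- For $i\notin I$, every action has opening law $\mu_i$.
- For $i\in I$, actions $1$ and $2$ receive the laws $p_i=\mu_i^u$ and $q_i=\mu_i^{u-\tau}$ in a uniformly random order. The orders are independent across agents. Any further actions copy action $2$.

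The state $\circ$ is never revisited, so the optimal value on $[k]^N$ is still $V$. For every choice of orders, the optimal value at $\circ$ is at least $\gamma g^*(u)$.

Reveal everything to the learner except the orders, and give it $n$ independent samples from each of the first two opening actions of every agent. It can then simulate all its queries. Given these samples, the orders remain independent across agents.

*Most orders remain uncertain.* Fix $i\in I$ and drop the subscript. We have $p\ge\min\{u,1-u\}(\mu+\nu)$ and $|p-q|=\tau|\mu-\nu|$. Therefore $p$ and $q$ have the same support, on which
$$\Big|\frac qp-1\Big|\le\delta,\qquad\sum\frac{(p-q)^2}p\le\frac{\delta^2}2\sum\frac{(\mu-\nu)^2}{\mu+\nu}\le\delta^2h^2(\mu,\nu)\le\frac{\delta^2}n.$$

Let $f=\log(p/q)$. Then $|f|\le2|q/p-1|\le2\delta$, so $\mathbb E_pf^2\le4\delta^2/n$ and $\mathbb E_qf^2\le6\delta^2/n$. The log-likelihood ratio of the true order against the other one is
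$$Z=\sum_{j\in[n]}f(Y_j)-\sum_{j\in[n]}f(Y_j'),\qquad Y_j\sim p,\quad Y_j'\sim q.$$
Its mean is $n\sum(p-q)f\in[0,2\delta^2]$, and its variance is at most $10\delta^2$. Each summand is within $4\delta$ of its mean. Bernstein's inequality gives
$$\mathbb P(|Z|>1)\le\mathbb P\big(|Z-\mathbb EZ|>\tfrac12\big)\le2\exp\left(-\frac1{8(10\delta^2+2\delta/3)}\right)\le2e^{-1/(48\delta)}=2\zeta.$$

Call $i$ *exceptional* if $|Z|>1$. The exceptional agents form a fraction $\rho$ of all agents, with $\mathbb E\rho\le2\zeta$. For every other agent in $I$, both orders have posterior probability at least $1/(1+e)>1/4$.

*The learner's value.* Condition on the samples, the learner's randomness and the opening action. Averaged over the posterior, the first state has law $\bigotimes_i\mu_i^{\lambda_i}$ for some $\lambda\in[0,u]^N$. Moreover, $\lambda_i\le u-\tau/4$ unless $i$ is exceptional.

From that state onward, no policy earns more than $V$. By (6), the conditional expected value is at most
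$$\gamma g(\lambda)\le\gamma\big(g^*(u-\tau/4)+\varphi(\rho)\big).$$
Taking expectations and applying Jensen's inequality, the Bayes error of any learner is at least $\gamma\big(g^*(u)-g^*(u-\tau/4)-\varphi(2\zeta)\big)$. This proves (7).

*Telescoping.* Start at $u=1-\zeta$ and repeatedly replace $u$ by $u-\tau/4$. While $u\ge1/2$, each step multiplies $1-u$ by $1+\delta/4$. Afterwards, each step multiplies $u$ by $1-\delta/4$. We therefore reach $u\le\zeta$ in $\mathcal O(\delta^{-1}\log(1/\zeta))=\mathcal O(\log^2n)$ steps.

By (6), $g^*(1-\zeta)\ge\mathbb E_\nu V-\varphi(\zeta)$ and $g^*(\zeta)\le\mathbb E_\mu V+\varphi(\zeta)$. Also, $\varphi(2\zeta)\lesssim1/n$. Summing (7) and taking the supremum over $M,\mu,\nu$ yields
$$\omega_{\mathcal G}(n^{-1/2})\lesssim\log^2n\,\Big(\mathcal E_n(\mathcal G)+\frac1n\Big).$$
By Lemma A.1(3), the term $1/n$ can be absorbed once $n$ is at least a constant $n_0$. For $n<n_0$, use $\mathcal E_n\ge\mathcal E_{n_0}\gtrsim1$ and $\omega_{\mathcal G}\le1/(1-\gamma)$. ∎

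**Proof of Theorem 4.2.** We may assume that $p$ is below a small constant. Otherwise, the claim follows from Lemma A.1(3) and $\psi_{\mathcal G}\le1/(1-\gamma)$. Let $F$ be the spanning subgraph.

*The instance.* Starting from a joint state $y\in\{-1,+1\}^N$, the process evolves as follows.

1. Agent $i$ chooses an amount $f_{ij}\in\{0,\dots,c\}$ for each $F$-neighbor $j$. Its next state records $y_i$ and these amounts.
2. Agent $i$ becomes *failed* if its balance
$$x_i=y_i+\sum_{j:\,ij\in F}(f_{ji}-f_{ij})$$
is negative, and *healthy* otherwise. The balance is a function of the states in $N(i)$.
3. At every later step, agent $i$ is failed if some agent in $N(i)$ was failed at the previous step. Otherwise it is healthy.

The reward of an agent is zero when it is failed and one otherwise. This uses at most $2(c+1)^d+4$ states and $(c+1)^d$ actions per agent. Extra actions copy existing ones, and transitions not specified above are arbitrary. Writing $U(y,f)=\{i:x_i<0\}$, we have
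$$V^*(y)=\frac1{1-\gamma}-\gamma^2\min_f\operatorname{vol}\big(U(y,f)\big).\tag{8}$$

*Sufficient supply.* Suppose $\sum_iy_i\ge0$. For every $W\subseteq[N]$,
$$-\sum_{i\in W}y_i\le\min\{|W|,N-|W|\}\le c\,|\partial_FW|,\tag{9}$$
where $\partial_FW$ is the set of $F$-edges leaving $W$.

Join a source to each positive agent, and each negative agent to a sink, by arcs of capacity one. Give each edge of $F$ capacity $c$ in both directions. If $N_-$ is the number of negative agents, the cut with $W$ on the sink side has capacity
$$N_-+\sum_{i\in W}y_i+c\,|\partial_FW|,$$
which is at least $N_-$ by (9). By the max-flow min-cut theorem, an integral flow serves all negative agents. Hence the minimum in (8) is zero.

*Insufficient supply.* Suppose $\sum_iy_i\le-pN$. For every $f$, we have $\sum_ix_i=\sum_iy_i$ and $x_i\ge-(cd+1)$. Thus $|U(y,f)|\ge pN/(cd+1)$, and the minimum in (8) is at least
$$\Psi:=\psi_{\mathcal G}\Big(\frac p{cd+1}\Big)\ge\frac p{cd+1}.$$

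*The two laws.* Put $K=\sqrt{\log(1/p)}$. Since $p$ is small, $K\ge1$ and $Kp\le1/4$. Let the $y_i$ be independent signs, with mean $-2p$ under $\mu$ and mean $2Kp$ under $\nu$. Then $h(\mu_i,\nu_i)\le6Kp$.

Since $p^2N\ge1$, Cantelli's and Hoeffding's inequalities give
$$\mathbb P_\mu\Big(\sum_iy_i>-pN\Big)\le\frac1{1+p^2N}\le\frac12,\qquad\mathbb P_\nu\Big(\sum_iy_i<0\Big)\le e^{-2K^2p^2N}\le p^2.$$
By (8), for small $p$,
$$\omega_{\mathcal G}(6Kp)\ge\gamma^2\Big(\frac\Psi2-\frac{p^2}{1-\gamma}\Big)\ge\frac{\gamma^2\Psi}4.$$
Lemma A.1(2) gives $\omega_{\mathcal G}(6Kp)\le18K(p/\eta)\,\omega_{\mathcal G}(\eta)$, which completes the proof. ∎

**Proof of Lemma 4.3.** Take the union of $\Delta$ independent, uniformly random perfect matchings of $[N]$. We count edges with multiplicity, and let $\mathcal G_N$ be the underlying simple graph.

*Edge expansion.* Friedman (2008) proved that, for fixed $d\ge3$ and $\epsilon>0$, the union of $d$ such matchings has second adjacency eigenvalue $\lambda_2\le2\sqrt{d-1}+\epsilon$ with probability tending to one. A $d$-regular multigraph has edge expansion at least $(d-\lambda_2)/2$ (Hoory et al., 2006).

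With probability tending to one, the first three matchings therefore have $\lambda_2\le2.9$ and edge expansion at least $1/20$. Merging parallel edges leaves expansion at least $1/60$.

*Small sets span few edges.* We use a standard first-moment argument. Let $C_0=\log(4e^3\Delta^2)$. Fix $w\ge1$ with $\rho=w/N\le e^{-C_0}$, and put $j=\lceil w(1+C_0/\log(1/\rho))\rceil$. Then $w\le j\le2w\le N/4$.

A set of size $w$ contains at most $\Delta w^2/2$ possible edges, each labeled by its matching. Any $j$ of them are all present with probability at most $(2/N)^j$. The probability that some set of size $w$ spans at least $j$ edges is therefore at most
$$\Big(\frac e\rho\Big)^w(e\Delta\rho)^j\le\big(e^3\Delta^2e^{-C_0}\big)^w=4^{-w}.$$
Summing over $w$, with probability at least $2/3$, every nonempty $W$ with $|W|\le e^{-C_0}N$ spans at most
$$|W|\Big(1+\frac{C_0}{\log(N/|W|)}\Big)\tag{10}$$
edges. For large $N$, fix an outcome with both this property and the expansion property.

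*Growth of balls.* Let $C=\lceil12C_0\rceil$, $\lambda=\lfloor\log_b(1/p)\rfloor$ and $|U|\ge pN$. If $\theta=1$ or $\lambda\le C$, the bound $\operatorname{vol}(U)\ge p$ suffices. Otherwise, write $U_t=B(U,t)$. We show by induction that
$$|U_t|\ge pNb^t(1-t/\lambda)^C\qquad\text{for }0\le t\le\lambda-C.\tag{11}$$

The case $t=0$ is immediate. For the step from $t$ to $t+1$, put $j=\lambda-t-1\ge C$. If $|U_{t+1}|\ge pNb^{t+1}$, there is nothing to prove. Otherwise $|U_t|\le|U_{t+1}|\le Nb^{-j}$. By (10), each of these two sets spans at most $1+x$ times its size in edges, where $x=C_0/(j\log b)\le1.5\,C_0/j$.

At least $\Delta|U_t|-(1+x)|U_t|=(b-x)|U_t|$ edges meet $U_t$, and they all lie inside $U_{t+1}$. Hence
$$\frac{|U_{t+1}|}{|U_t|}\ge\frac{b-x}{1+x}\ge b(1-2x)\ge b\,e^{-6C_0/j}\ge b\Big(\frac j{j+1}\Big)^C.$$
Here we used $2x\le1/4$ and $\log(1+1/j)\ge1/(2j)$. This proves (11).

Finally, take $t=\lambda-C$. Then $pb^t\ge b^{-C-1}$. Since $\theta<1$, we also have $\gamma^t=b^{-\theta t}\ge p^\theta$. Therefore
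$$\operatorname{vol}(U)\ge\gamma^t|U_t|/N\ge b^{-C-1}(C/\lambda)^Cp^\theta.\qquad∎$$

**Proof of Corollary 4.4.** The upper bound is Corollary 3.5. For large even $N$, apply Theorem 4.2 and Lemma 4.3 with $\eta=n^{-1/2}$ and $p=\min\{n,N\}^{-1/2}$. They give $\omega_{\mathcal G_N}(\eta)\in\tilde\Omega(\eta p^{\theta-1})$, and Theorem 4.1 gives the lower bound.

For large odd $N$, add an isolated agent with zero reward to $\mathcal G_{N-1}$. This scales all values by $(N-1)/N$. For bounded $N$, use Lemma A.1(3) and Theorem 4.1.

The resulting error is $\min\{n^{-\theta/2},N^{(1-\theta)/2}n^{-1/2}\}$ up to powers of $\log n$. Solving for $n$ gives the sample complexity. ∎

**Proof of Corollary 4.5.** The lower bound follows from Lemma A.1(3) and Theorem 4.1.

For the first family, $\varphi_{\mathcal G}(\eta)\le\eta\sum_t\gamma^tv_t$, so Lemma 3.4 and Theorem 3.3 apply. For the second, a graph of treewidth less than $A$ is $(A,0)$-separable, because some bag of a tree decomposition of each induced subgraph is a balanced separator. The condition $\gamma^2(\Delta-1)\le1$ means $\theta\ge1/2$, so Lemma 3.6 applies. ∎

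### A.3 Proofs of Section 5

**Proof of Theorem 5.1.** Apply (2) to the first $\ell$ observations of each pair $(i,z)$, and take a union bound over $i$, $z$ and $\ell\le TH$. With probability at least $1-1/T$, the true instance is plausible before every episode.

Let $n_i^e(z)$ be the counts before episode $e$, and let $z_{i,t}^e$ be the configuration of agent $i$ at step $t$ of that episode. Define
$$Y_e=\frac1N\sum_{i\in[N]}\sum_{t<H}\min\Big\{2,\frac{4\beta_T}{n_i^e(z_{i,t}^e)}\Big\},$$
where the minimum equals $2$ when the count is zero.

Suppose the true instance is plausible before episode $e$, and let $M_e$ be the selected instance. By the triangle inequality for $h$, at each step $t<H$ the next-state laws of $M$ and $M_e$ satisfy (1) with $\eta^2=Y_e$. Optimism, (3) and $\gamma^H\le1/T$ give
$$V_M^*(\circ)-V_M^{\pi_e}(\circ)\le V_{M_e}^*(\circ)-V_M^{\pi_e}(\circ)\le\frac{\mathbb E\big[\bar\omega(\sqrt{Y_e})\mid\text{past}\big]}{1-\gamma}+\frac1{T(1-\gamma)^2}.$$

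Next, fix $(i,z)$. Fewer than $2H$ visits occur in episodes that begin with a count below $H$, and they contribute at most $4H$ in total. For any other visit, say the $j$-th, the count at the start of its episode is at least $\max\{H,j-H\}\ge j/2$. Consequently, on every sample path,
$$\sum_{e\in[T]}Y_e\le R:=L\big(4H+8\beta_T(1+\log(TH))\big)\lesssim\log^2(NT).$$

For either choice of $\bar\omega$, the map $u\mapsto\bar\omega(\sqrt u)$ is concave and nondecreasing, and $\bar\omega(\lambda\eta)\le\lambda\bar\omega(\eta)$ for $\lambda\ge1$. Jensen's inequality yields
$$Reg_T\lesssim T\,\bar\omega\big(\sqrt{R/T}\big)+1\lesssim T\,\bar\omega(T^{-1/2})\log(NT).$$
The constant term is absorbed because $\bar\omega(\eta)\ge\omega_{\mathcal G}(\eta)\ge\eta/2$ for $\eta\le1$.

For the converse, a simulator can run any online learner for $T$ episodes using $TH$ queries. Returning $\pi_e$ for a uniformly random $e\in[T]$ gives expected error $Reg_T/T$ on every instance. The worst-case regret is therefore at least $T\,\mathcal E_{TH}(\mathcal G)$. ∎
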